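# The Optimal Black-Box Guarantee for Adding a Fixed Number of Knapsack Constraints to a Covering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We add a fixed number $m$ of knapsack covering constraints to an upward closed minimization problem that has an $\alpha$-approximation algorithm for all nonnegative linear costs. For non-binary variables, this algorithm must also accept copies that are already bought. We obtain a guarantee of $\rho(\alpha,m)+\varepsilon$, where $\rho$ is explicit, $\rho(\alpha,1)=4\alpha^2/(4\alpha-1)$, and $\rho(\alpha,m)=\alpha+1-1/m$ for $m\ge3$. For every $\alpha$ and $m$, a smaller constant requires superpolynomially many calls to the given algorithm, and is NP-hard to achieve on a suitable explicit problem. Under the Small Set Expansion Hypothesis, the bound for $\alpha=1$ is already tight for edge sets containing an $s$–$t$ cut. Finally, a binary problem keeps an approximation scheme under every fixed number of knapsack constraints if and only if it has one for every fixed number of objectives.

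*Key words:* Multi-dimensional Knapsack, Minimization Knapsack, Side constraints, Approximation, Lower bounds

## 1. Introduction

We study the multi-dimensional minimum knapsack problem in the presence of further covering constraints. Each item $j\in N=\{1,\dots,n\}$ has a cost $f_j>0$ and a finite number $b_j$ of copies. The utilities $u_{ij}\ge0$ form an $m\times n$ matrix $U$, and the demands form a vector $D\ge0$. The data are rational, and we scale them to integers when convenient.

The further constraints are described by a nonempty set $F$ of integer vectors in the box $[0,b]$. This set is *upward closed*: if $x\in F$ and $x'$ is integral with $x\le x'\le b$, then $x'\in F$. Problem mD-minKP($F$) is

$$
\min\{f\cdot x \;:\; Ux\ge D,\ x\in F\}.
$$

We assume that it is feasible and write OPT for its value. In the binary case $b=\mathbf 1$ we identify vectors with sets. For example, $F$ may consist of the vertex covers of a graph, of the edge sets that contain an $s$–$t$ cut or a Steiner tree, or of the solutions of any covering system.

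We know $F$ through an *$\alpha$-oracle*, where $\alpha\ge1$ is a rational constant. The oracle receives costs $c\ge0$ and an integer vector $g\in[0,b]$ of copies already bought. It returns $X\in F$ with $X\ge g$ such that $c\cdot(X-g)$ is at most $\alpha$ times the minimum. In the binary case any $\alpha$-approximation algorithm for nonnegative costs is such an oracle, since the items of $g$ can be given cost zero. Our aim is to determine how much of the guarantee $\alpha$ is lost to the $m$ knapsack constraints.

The question comes from Rapine and Yaman [16]. Their greedy recursion loses an additive 1 for each constraint, which gives $\alpha+m$ with a running time whose exponent does not depend on $m$. In particular, they obtain 2 for one knapsack constraint added to constraints that can be solved exactly. By filtering they reach $5/3$ when the easy part is a single knapsack constraint.

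For fixed $m$, the knapsack constraints alone admit a polynomial time approximation scheme (PTAS); see Frieze and Clarke [4], Pritchard [13], and Grobben et al. [6] for the mixed-integer case. The componentwise maximum of such a solution and an answer of the oracle has guarantee $\alpha+1+\varepsilon$. This is the best general bound that we know of.

Related questions have been studied for other kinds of side constraints. For maximization under one budget, Kulik et al. [10] obtain $\alpha+1+\varepsilon$. Doron-Arad and Shachnai [3] show that the factor 2 is conditionally tight for budgeted independent sets in bipartite graphs. Grandoni et al. [5] treat several budgets for matroids, matchings and other structures. A factor $4/3$ also appears in the work of Könemann et al. [9] and Mestre [11] on partial covering. There the constraints of the base problem are relaxed, and the algorithm must preserve Lagrangian multipliers.

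We show that the answer for covering problems is

$$
\rho(\alpha,m)=\max_{0\le p\le1}\ \frac{\alpha\,(\alpha m+(m-1)p)}{\alpha m-p(1-p)}. \tag{1}
$$

The derivative in $p$ has the sign of $\alpha m^2-2\alpha mp-(m-1)p^2$, which gives the following values.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $\rho(\alpha,m)$ | $\dfrac{4\alpha^2}{4\alpha-1}$ | $\dfrac{\alpha}{4\sqrt{\alpha^2+\alpha}-4\alpha-1}$ | $\alpha+1-\dfrac1m$ |
| $\rho(1,m)$ | $4/3$ | $1.5224\ldots$ | $2-1/m$ |

For fixed $m$ and $\varepsilon$, we achieve $\rho(\alpha,m)+\varepsilon$ in polynomial time. Thus one knapsack constraint costs at most a factor $4/3+\varepsilon$ on any problem with an exact oracle. We prove matching lower bounds for all $\alpha$ and $m$. We also characterize the binary problems on which an approximation scheme survives the added constraints.

Section 2 introduces a relaxation that can be handled with the oracle, and Section 3 determines the loss in rounding it. Section 4 adds filtering and states the algorithm. The lower bounds are in Section 5 and the characterization is in Section 6. Section 7 concludes.

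## 2. A relaxation and its completions

For $X\in F$, the *completion cost* is the value of a linear program:

$$
\varphi(X)=\min\{f\cdot y : Uy\ge D,\ X\le y\le b\}.
$$

Our algorithm collects a pool $\mathcal X\subseteq F$ and completes each of its members. The pool is chosen so that the following program $LP(\mathcal X)$ has a small value:

$$
\min\Big\{f\cdot x \;:\; Ux\ge D,\ \ 0\le x\le b,\ \ \sum_{X\in\mathcal X}\lambda_XX\le\alpha x,\ \ \sum_{X\in\mathcal X}\lambda_X=1,\ \ \lambda\ge0\Big\}.
$$

To find it, we use an approximation algorithm as a separation routine, as Carr and Vempala [1] do.

**Lemma 1.** *For any $\eta>0$, a pool for which $LP(\mathcal X)$ has value at most $\mathrm{OPT}+\eta$ can be computed with time and oracle calls polynomial in the input size and $\log(1/\eta)$.*

**Proof.** The dual maximizes $\mu\cdot D-\nu\cdot b+\gamma$ over $\mu,\nu,c\ge0$ and $\gamma\in\mathbb R$, subject to

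$$
U^T\mu-\nu+\alpha c\le f,\qquad \gamma\le c\cdot X\quad(X\in\mathcal X).
$$

Given a target $Z$, add the constraint that the objective is at least $Z$ and run the ellipsoid method [7], starting with an empty pool. Whenever the current point satisfies all known constraints, call the oracle with costs $c$ and $g=0$. If the answer $X$ has $c\cdot X<\gamma$, add it to the pool and use it as a cut. Otherwise stop. In that case $\gamma\le\alpha c\cdot x^*$ for an optimal solution $x^*$, and so

$$
Z\le\mu\cdot D-\nu\cdot b+\gamma\le(U^T\mu-\nu+\alpha c)\cdot x^*\le \mathrm{OPT}.
$$

If the run never stops in this way, it produces a pool of polynomial size whose dual has no solution of value at least $Z$. The origin is dual feasible, so $LP(\mathcal X)$ has value less than $Z$.

The first outcome occurs for $Z=0$ and the second for $Z=f\cdot b+1$. Bisection down to an interval of length $\eta$ proves the lemma. $\square$

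For the analysis we may assume that $b=\mathbf 1$. Indeed, split item $j$ into $b_j$ binary items and let each $X$ use the first $X_j$ of them. Then distribute $x_j$ among these items so that $\sum\lambda_XX/\alpha\le x\le\mathbf 1$ holds. Completion costs do not change.

**Lemma 2.** *In the binary case, every feasible solution of $LP(\mathcal X)$ can be replaced by one of no greater cost in which at most $m+1$ weights $\lambda_X$ are positive.*

**Proof.** Let $q(\lambda)=\sum\lambda_XX/\alpha$, and write $x_j=e_j+(1-e_j)q_j(\lambda)$ with $e_j\in[0,1]$. Keep $e$ fixed and let $\lambda$ vary over the simplex. The resulting vector $x(\lambda)$ is affine in $\lambda$ and lies between $q(\lambda)$ and $\mathbf 1$. Take a basic solution that minimizes $f\cdot x(\lambda)$ subject to the $m$ inequalities $Ux(\lambda)\ge D$. $\square$

The following example explains formula (1). Fix $p\in(0,1)$ and set

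$$
\xi_0=\frac{1-p}{\alpha},\quad \xi_1=\dots=\xi_m=\frac{p}{\alpha m},\qquad c_0=1-\xi_1,\quad c_1=\dots=c_m=1. \tag{2}
$$

Take binary items $0,\dots,m$ with costs $c_l$, let the pool consist of the singletons, and require $x_l\ge\xi_1$ for $l=1,\dots,m$. The point $x=\xi$ is feasible with $\lambda=\alpha\xi$. Its cost $V$ and the common completion cost $W$ of the singletons are

$$
V=\xi_0(1-\xi_1)+m\xi_1,\qquad W=1+(m-1)\xi_1. \tag{3}
$$

The ratio $W/V$ is the expression maximized in (1).

## 3. The cost of the best completion

In this section we prove that the example is the worst case. When at most $m$ sets have positive weight, it is enough to choose one and keep the remaining coordinates of $x$ unchanged. When there are $m+1$ sets, their utility vectors are linearly dependent. The surplus utility of the chosen set can then replace part of the other sets.

We first measure these savings in two numerical lemmas. Fix a real number $\beta\ge1$ and write

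$$
\tau=\rho(\beta,m)-1,\qquad h(t)=\frac t{1-t}.
$$

We have $\tau>0$ and $\tau\ge\beta-1/m$. On $[0,1)$, the function $h$ is increasing, convex and superadditive. For $t_0,\dots,t_m\in[0,1)$,

$$
\sum_{l=0}^m t_l>\frac1\beta\quad\Longrightarrow\quad(1+\tau)t_0+\tau\sum_{l=1}^mh(t_l)>1. \tag{4}
$$

To see this, scale the $t_l$ down to sum $1/\beta$, which strictly decreases the expression on the right. Write $t_0=(1-p)/\beta$. By convexity the expression is now at least $(1+\tau)(1-p)/\beta+\tau mp/(\beta m-p)$. This is at least 1, by rearranging (1).

Let $\kappa_0,\dots,\kappa_m$ be positive numbers with sum $K\le1$. For $\sigma\in\mathbb R_+^{m+1}$ define

$$
\Phi(\sigma)=\sum_{l=0}^m\frac{\kappa_l}{\tau+\kappa_l+\sigma_l}.
$$

This function is convex and nonincreasing. In the application, $\kappa_l$ is the share of the fractional cost that belongs to set $l$, and $\sigma_l$ bounds what can be saved when set $l$ is chosen.

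**Lemma 3.** *We have $\Phi(\sigma)\le1/\beta$ for each of the following patterns, where unspecified entries are zero and the indices may be permuted:*

- *(P1) $\sigma_0=\kappa_1$ and $\sigma_1=\kappa_0$;*
- *(P2) $\sigma_l=\kappa_0$ for all $l\ge1$;*
- *(P3) $\sigma_0=\kappa_1+\dots+\kappa_m$.*

**Proof.** In each case we write $\Phi(\sigma)=\sum t_l$ with $(1+\tau)t_0+\tau\sum_{l\ge1}h(t_l)\le1$, and apply (4).

For (P1), let $t_0=0$, let $t_1$ be the sum of the first two terms of $\Phi$, and let the other $t_l$ be the remaining terms. The expression equals $K$.

For (P2) and (P3), let $t_l$ be the $l$th term of $\Phi$. For (P2) we have $\tau\sum_{l\ge1}h(t_l)=(K-\kappa_0)(1-t_0)$ and $\kappa_0(1-t_0)=\tau t_0$. For (P3) we have $\tau\sum_{l\ge1}h(t_l)=K-\kappa_0$ and $\kappa_0=(\tau+K)t_0$. In both cases the expression equals $t_0+K(1-t_0)\le1$. $\square$

**Lemma 4.** *Let $\sigma\ge0$ and let $d\in\mathbb R^{m+1}$ be nonzero. Call a real number $s$ admissible if $sd_l\le\tau+\sigma_l$ for all $l$. Suppose that*

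$$
\sigma_i\ge\sum_{l\ne i}\min\{-sd_l,\ \kappa_l\}\qquad\text{for all $i$ and all admissible $s$.} \tag{5}
$$

*Then $\Phi(\sigma)\le1/\beta$.*

**Proof.** The hypothesis is unchanged if $d$ is multiplied by a nonzero number. We leave $m=2$ to the end.

For $m\ne2$, choose the sign of $d$ so that $\Delta=\sum_ld_l\ge0$. Some entry of $d$ is then positive. Scale and renumber so that $d_l\le\kappa_l$ for all $l$ and $d_0=\kappa_0$. We claim that

$$
\text{if } -sd_l\le\kappa_l\text{ for all } l \text{ and } s\Delta<\tau,\ \text{ then }\ \sigma_i\ge s(d_i-\Delta)\text{ for all } i. \tag{6}
$$

For admissible $s$ this is (5). If $s$ were not admissible, there would be an admissible $s'$ between 0 and $s$ with $s'd_i=\tau+\sigma_i$ for some $i$. Then (5) would give $\sigma_i\ge\tau+\sigma_i-s'\Delta>\sigma_i$. This proves (6). Taking $s=-1$, we obtain

$$
\sigma_i\ge\Delta-d_i\qquad\text{for all } i. \tag{7}
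$$

*Case $m=1$.* Here (7) gives $\sigma_1\ge\kappa_0$, and (P2) applies.

*Case $m\ge3$.* Now $\tau\ge2/3$. We construct a partition of the indices into nonempty sets $I$ and $J$, and a number $e\in[0,m-1]$, such that

$$
\sum_{i\in J}\sigma_i\ge(1+e)v,\qquad \sum_{i\in I}\sigma_i\ge(1-e')w, \tag{8}
$$

where

$$
v=\min_{i\in I}\kappa_i,\qquad w=\min_{i\in J}\kappa_i,\qquad e'=\frac{e}{1+e\frac{m-2}{m-1}}.
$$

If $\kappa_0\le\Delta$, take $I=\{0\}$ and $e=m-1$, so that $e'=1$. Summing (7) over $J$ gives at least $(m-1)\Delta+\kappa_0\ge m\kappa_0$, as required.

If $\kappa_0>\Delta$, take $I=\{i:d_i>\Delta\}$, which contains 0. Let $Y=\sum_{i\in I}(d_i-\Delta)>0$ and $e=(m-1)\Delta/(\Delta+Y)$. Then

$$
\sum_{i\in J}(\Delta-d_i)=m\Delta+Y=(1+e)(\Delta+Y),
$$

and all terms of this sum are nonnegative. In particular $J$ is nonempty. Since $\Delta+Y\ge\kappa_0\ge v$, the first inequality of (8) follows from (7).

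Every index $l$ with $d_l<0$ lies in $J$ and satisfies $-d_l\le(m-1)\Delta+Y$. Hence (6) applies to $s=w/((m-1)\Delta+Y)$, for which $s\Delta\le1/2<\tau$. Summing over $I$ gives $\sum_I\sigma_i\ge sY=(1-e')w$. This proves (8).

Next we concentrate the savings on one index of each part. Put

$$
G(\kappa,\sigma)=\frac{\kappa}{\tau+\kappa}-\frac\kappa{\tau+\kappa+\sigma}=\frac{\sigma}{\kappa+2\tau+\sigma+\tau(\tau+\sigma)/\kappa}.
$$

The last form shows that $G(\kappa,\sigma)\ge G(\kappa',\sigma)$ whenever $\kappa\ge\kappa'$ and $\kappa\kappa'\le\tau^2$. The product condition holds for the numbers $\kappa_l$ at any two distinct indices, because their product is at most $1/4$. As a function of $\sigma$, $G$ is increasing, concave and zero at 0, hence subadditive. With $S=v+w$ and $T=\tau+S$, inequality (8) therefore yields

$$
\Phi(\sigma)\le\frac v{T-e'w}+\frac w{T+ev}+\sum_{l}{}'\frac{\kappa_l}{\tau+\kappa_l}, \tag{9}
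$$

where the primed sum omits two indices attaining $v$ and $w$.

Suppose first that $S\le(m-2)\tau$, which always holds for $m\ge4$. We claim that the first two terms of (9) add up to at most $S/T$, so that (P1) applies. This is clear if $e=0$. Otherwise their sum minus $S/T$ equals

$$
\frac{vw}{T}\left(\frac1{T/e'-w}-\frac1{T/e+v}\right).
$$

It is nonpositive because $T/e'-T/e=T(m-2)/(m-1)\ge S$.

It remains to treat $m=3$ with $S>\tau$, where $2/3\le\tau<1$. The first two terms of (9) are at most

$$
\frac v{\tau+v}+\frac w{\tau+S}=2-\frac\tau{\tau+v}-\frac{\tau+v}{\tau+S}\le2-2\sqrt{\frac\tau{\tau+S}}.
$$

By concavity, the other two add up to at most $(1-S)/(\tau+(1-S)/2)$. For $S\in[\tau,1]$, the first bound increases at rate at most $1/(2\sqrt2\,\tau)$. The second decreases at rate at least $16/(25\tau)$, since $(1-S)/2\le\tau/4$. Their sum is thus largest at $S=\tau$, and

$$
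\Phi(\sigma)\le2-\sqrt2+\frac{2(1-\tau)}{1+\tau}\le\frac35+\frac65(1-\tau)\le\frac53-\tau\le\frac1{\tau+1/3}\le\frac1\beta.
$$

*Case $m=2$.* Now $\tau\ge1/2$. Let $\bar\kappa_l=\min\{\kappa_l,\tau\}$. Inequality (5) remains true with $\bar\kappa$ in place of $\kappa$. We find weights $E_{il}\ge0$ on the arcs $i\to l$ such that $\sigma_i\ge\sum_{l\ne i}E_{il}\bar\kappa_l$ and each of the directed triangles $0\to1\to2\to0$ and $0\to2\to1\to0$ has weight at least 1.

Change the sign of $d$ and renumber so that $d_1\ge d_2\ge0$. If $d_0\ge0$, choose $l$ with $d_l>0$ and let $s\to-\infty$ in (5). Both arcs into $l$ can then have weight 1.

Otherwise, scale so that $d=\tau(-1,t_1,t_2)$, and put $M=\max\{1,t_1\}$. The admissible values $s=-1$ and $s=\bar\kappa_0/(\tau M)$ give

$$
\sigma_0\ge\min\{t_1,1\}\bar\kappa_1+\min\{t_2,1\}\bar\kappa_2,\qquad
\sigma_1\ge\frac{1-t_2}M\bar\kappa_0,\qquad \sigma_2\ge\frac{1-t_1}M\bar\kappa_0.
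$$

If $t_1>1$, the admissible value $s=-\bar\kappa_1/(\tau t_1)$ also gives $\sigma_2\ge(1-1/t_1)\bar\kappa_1$. We can therefore use the following weights, all others being zero.

- If $t_2\ge1$, take $E_{01}=E_{02}=1$.
- If $t_1\le1$, take $E_{01}=t_1$, $E_{20}=1-t_1$, $E_{02}=t_2$ and $E_{10}=1-t_2$.
- If $t_2<1<t_1$, take $E_{01}=1$, $E_{02}=t_2$, $E_{21}=1-1/t_1$ and $E_{10}=(1-t_2)/t_1$.

Reduce the weights so that each triangle has weight exactly 1, and draw one arc from each triangle with these probabilities. Form a vector $\hat\sigma$ by adding $\bar\kappa_l$ to entry $i$ for each drawn arc $i\to l$. Then $\sigma\ge\mathbb E\hat\sigma$, so $\Phi(\sigma)\le\mathbb E\,\Phi(\hat\sigma)$.

The two arcs are opposite, or have the same head, or have the same tail. Hence $\hat\sigma$ is one of the patterns (P1), (P2), (P3), unless a drawn arc enters an index whose value $k=\kappa_l$ exceeds $\tau$. In that event, call the other two values $v$ and $w$. Up to exchanging them, $\Phi(\hat\sigma)$ is one of

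$$
\frac k{\tau+k+v}+\frac v{2\tau+v}+\frac w{\tau+w},\qquad
\frac k{\tau+k}+\frac v{2\tau+v}+\frac w{2\tau+w},\qquad
\frac k{\tau+k}+\frac v{2\tau+v+w}+\frac w{\tau+w}.
$$

We lower $k$ to $\tau$ while keeping $k+v+w$ fixed. Throughout, $v+w\le1-\tau\le\tau$, and each expression has derivative at most $1/(4k)\le1/(4\tau)$ in $k$. The mass removed from $k$ can be placed so that it gains at least this rate.

- In the first expression, raise $w$. The rate is $\tau/(\tau+w)^2\ge1/(4\tau)$.
- In the second, concavity allows us to assume $v=w\le\tau/2$. Raise both equally. The rate is $2\tau/(2\tau+w)^2\ge8/(25\tau)$.
- In the third, raise $w$. Using the tangent to $\tau/(\tau+w)^2$ at $w=\tau$, the rate is
$$
\frac{\tau}{(\tau+w)^2}-\frac{v}{(2\tau+v+w)^2}\ge\frac1{4\tau}+\frac{\tau-w}{4\tau^2}-\frac v{4\tau^2}\ge\frac1{4\tau}.
$$

So none of the expressions decreases. At $k=\tau$ they are the patterns of Lemma 3, and they are at most $1/\beta$. $\square$

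We can now bound the best completion.

**Theorem 1.** *If $(x,\lambda)$ is feasible for $LP(\mathcal X)$, then some $X\in\mathcal X$ satisfies $\varphi(X)\le\rho(\alpha,m)\,f\cdot x$.*

**Proof.** By Section 2, we may assume that the items are binary and that at most $m+1$ sets $X_0,X_1,\dots$ have positive weight. Put $\xi_l=\lambda_{X_l}/\alpha$. Then $\sum\xi_l=1/\alpha$ and $x_j\ge\sum_{l:j\in X_l}\xi_l$. The case $x=0$ is trivial, so scale the costs to have $f\cdot x=1$.

Suppose that the conclusion fails. By continuity there is $\beta>\alpha$ such that $\varphi(X_l)>1+\tau$ for all $l$, where $\tau=\rho(\beta,m)-1$. Every $\xi_l$ is less than 1, since otherwise $x$ would complete $X_l$. Define

$$
h_l=h(\xi_l),\qquad \bar f_j=f_j(1-x_j),\qquad C_l=\bar f(X_l).
$$

The componentwise maximum of $x$ and $X_l$ is a completion of cost $1+C_l$. Hence $C_l>\tau$.

*Shared items.* Call an item shared if it lies in at least two of the sets, and let $\omega$ be the total $\bar f$-value of the shared items. Put $\Gamma=\max\{0,\,1/\tau-\sum_lh_l\}$. Let $j$ be a shared item with $x_j<1$, and let $I=\{l:j\in X_l\}$. Then

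$$
h(x_j)\ge h\Big(\sum_{l\in I}\xi_l\Big)\ge\sum_{l\in I}h_l+\Gamma.
$$

For $\Gamma=0$ this is superadditivity. For $\Gamma>0$, merge the numbers $\xi_l$, $l\in I$, into one. At most $m$ numbers remain, and (4) with $t_0=0$ shows that their $h$-values add up to more than $1/\tau$.

Since $f_jx_j=\bar f_jh(x_j)$ when $x_j<1$, and $\bar f_j=0$ when $x_j=1$, summing over the items gives

$$
1\ge\sum_lh_lC_l+\Gamma\omega.
$$

It follows that $\tau\sum_lh_l<1$. Thus $\Gamma>0$, and by (4) there are exactly $m+1$ sets. Moreover,

$$
0<\sum_lh_l(C_l-\tau)\le\Gamma(\tau-\omega). \tag{10}
$$

In particular $\omega<\tau$. Set

$$
\theta=\frac{\tau}{\tau-\omega},\qquad\sigma_l=\theta(C_l-\tau),\qquad\kappa_l=h_l(\tau+\sigma_l).
$$

By (10), $\sum_l\kappa_l\le\tau\sum_lh_l+\tau\Gamma=1$.

*Private items.* Let $P_l$ be the set of items of $X_l$ that are not shared. We have

$$
\theta\bar f(P_l)\ge\theta(C_l-\omega)=\tau+\sigma_l>0. \tag{11}
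$$

Write $U_j$ for column $j$ of $U$. The $m+1$ vectors $\sum_{j\in P_l}(1-x_j)U_j\in\mathbb R^m$ satisfy a nontrivial linear relation, with coefficients $z_0,\dots,z_m$. Put $d_l=\theta z_l\bar f(P_l)$, so that $d\ne0$.

Fix an index $i$ and an admissible $s$. By (11), $sz_l\le1$ for all $l$. Define

$$
y_j=\begin{cases}1& j\in X_i,\\ x_j+(1-x_j)\max\{sz_l,-h_l\}& j\in P_l,\ l\ne i,\\ x_j&\text{otherwise.}\end{cases}
$$

For $j\in P_l$ we have $x_j\ge\xi_l$, that is, $x_j\ge(1-x_j)h_l$. So $X_i\le y\le\mathbf 1$. The vector $y$ dominates the vector obtained from $x$ by adding $sz_l(1-x_j)$ to each coordinate $j\in P_l$, for all $l$. That vector has utility $Ux$, so $Uy\ge D$. Hence $y$ completes $X_i$, and

$$
1+\tau<f\cdot y=1+C_i+\sum_{l\ne i}\max\{sz_l,-h_l\}\,\bar f(P_l).
$$

Multiplying by $\theta$ and using $\theta h_l\bar f(P_l)\ge\kappa_l$, we obtain (5).

Lemma 4 now gives $\Phi(\sigma)\le1/\beta$. But $\Phi(\sigma)=\sum_lh_l/(1+h_l)=\sum_l\xi_l=1/\alpha>1/\beta$, a contradiction. $\square$

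## 4. Filtering

A basic optimal completion has at most $m$ fractional coordinates. To round them up cheaply, we first guess the most expensive copies of an optimal solution, as in [4, 13, 16].

Let $r=\lceil2m/\varepsilon\rceil$. A *guess* is an integer vector $g\in[0,b]$ with at most $r$ copies. If it has exactly $r$ copies, let $f_g$ be the cost of the cheapest one. Set $b'_j=b_j-g_j$ if $f_j\le f_g$, and $b'_j=0$ otherwise. If the guess has fewer than $r$ copies, set $b'=0$. The *residual instance* has bounds $b'$, demands $(D-Ug)^+$ and family

$$
F_g=\{x\in\mathbb Z^n:0\le x\le b',\ g+x\in F\}.
$$

To minimize costs $c$ over $F_g$ within a factor $\alpha$, call the oracle with $g$, giving cost $\alpha\,c\cdot b'+1$ to the items with $b'_j=0$. The answer adds no copy of these items exactly when $F_g$ is nonempty. So we can test the feasibility of the residual instance and apply Lemma 1 to it.

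**Algorithm 1** (Pool-and-Complete)

1. For each guess $g$ with a feasible residual instance, compute a pool $\mathcal X\subseteq F_g$ by Lemma 1, with $\eta\le\varepsilon/(2\rho(\alpha,m))$.
2. For each $X\in\mathcal X$, compute a basic optimal completion $y$ in the residual instance, and record $g+\lceil y\rceil$.
3. Return the cheapest recorded vector.

**Theorem 2.** *For every upward closed $F$ given by an $\alpha$-oracle, Algorithm 1 is a $(\rho(\alpha,m)+\varepsilon)$-approximation for mD-minKP($F$). Its running time and its number of oracle calls are at most $(n+1)^{\lceil 2m/\varepsilon\rceil}$ times a polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof.** There are at most $(n+1)^r$ guesses. Every recorded vector is feasible because $F$ is upward closed.

If an optimal solution has fewer than $r$ copies, it is recorded as its own guess. Otherwise $\mathrm{OPT}\ge1$, the costs being integers. Let $g$ consist of the $r$ most expensive copies of an optimal solution. The residual optimum is $\mathrm{OPT}-f\cdot g$, and $f_g\le\mathrm{OPT}/r$. By Lemma 1 and Theorem 1, some recorded vector costs at most

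$$
f\cdot g+\rho(\alpha,m)(\mathrm{OPT}-f\cdot g+\eta)+mf_g\le(\rho(\alpha,m)+\varepsilon)\,\mathrm{OPT}.\qquad\square
$$

## 5. Lower bounds

Fix $\alpha$, $m$ and $\varepsilon$. Choose a rational $p\in(0,1)$ for which the numbers in (2) and (3) satisfy $W/V>\rho(\alpha,m)-\varepsilon$. We replace item $l$ of that example by a block $B_l$ of many small items. A solution that takes almost all of one block will cost about $W$. A hidden solution that takes a fraction $\xi_l$ of each block will cost about $V$.

### 5.1. General families

We hide the solution with an error-correcting code. The use of list decoding to turn an oracle lower bound into computational hardness is due to Dobzinski and Vondrák [2].

We need the following theorem of Guruswami and Sudan [8]. Given $M$ distinct points of $\mathbb F_q^2$, all polynomials of degree at most $k$ that pass through more than $\sqrt{kM}$ of them can be listed in time polynomial in $k$ and $q$.

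Let $\delta>0$ be a small rational constant with $\xi_l+2\delta\le1$ for all $l$. Given $k$, choose a prime $q\ge16k/\delta^8$ with $q=O(k)$. The blocks $B_0,\dots,B_m$ are disjoint copies of $\mathbb F_q^3$. Choose sets $I_l\subseteq\mathbb F_q$ of density $\pi_l\in[\xi_l+\delta,\xi_l+2\delta]$. For $w\in\{0,1\}^k$, let $P_w$ be the polynomial with coefficient vector $w$, and define the set $S_w$ by

$$
S_w\cap B_l=\{(a,s,t):\ sP_w(a)+t\in I_l\}.
$$

It contains exactly a fraction $\pi_l$ of $B_l$. For a cost vector $c\ge0$ on the items, let $R_l$ consist of the $\lceil(1-\delta)q^3\rceil$ cheapest items of $B_l$.

**Lemma 5.** *Given $c\ge0$, one can compute in polynomial time a list $L(c)$ of $k^{O(1)}$ words such that $\min_lc(R_l)\le\alpha\,c(S_w)$ for every $w\notin L(c)$.*

**Proof.** Since $\sum\xi_l=1/\alpha$, it suffices to list, for each $l$, the words with $c(S_w\cap B_l)<\xi_l\,c(R_l)$.

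Let $C$ be the largest cost in $R_l$. If $C=0$, there is no such word. Otherwise put $\bar c=\min\{c/C,1\}$ on $B_l$, and let $A$ be its mean. We have $c(R_l)\le CAq^3$. Also $A\ge\delta$, because more than $\delta q^3$ items have $\bar c=1$. For $a,y\in\mathbb F_q$ define

$$
\chi_y(s,t)=\pi_l-\mathbf 1[sy+t\in I_l],\qquad \gamma(a,y)=\mathbb E_{s,t}\big[\bar c(a,s,t)\,\chi_y(s,t)\big].
$$

A word to be listed satisfies $\bar c(S_w\cap B_l)<\xi_lAq^3$, and so

$$
\mathbb E_a\,\gamma(a,P_w(a))>(\pi_l-\xi_l)A\ge\delta^2.
$$

Mark the points $(a,y)$ with $\gamma(a,y)\ge\delta^2/2$. Since $\gamma\le1$, the polynomial $P_w$ passes through more than $\delta^2q/2$ marked points.

For $y\ne y'$, the values $sy+t$ and $sy'+t$ are independent and uniform. The functions $\chi_y$ are therefore orthogonal, and they have norm at most 1. Bessel's inequality gives $\sum_y\gamma(a,y)^2\le1$ for each $a$. Thus $M\le4q/\delta^4$ points are marked. By the choice of $q$ we have $\delta^2q/2\ge\sqrt{kM}$, so the decoding algorithm finds $P_w$. $\square$

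**Theorem 3.** *Fix a rational $\alpha\ge1$, an integer $m\ge1$ and $\varepsilon>0$. The following statements hold even for binary items and cardinality constraints on $m$ disjoint sets.*

*(a) There is a class of upward closed families, depending on $\alpha$, $m$ and $\varepsilon$, that has a polynomial time $\alpha$-oracle and on which mD-minKP($F$) is NP-hard to approximate within $\rho(\alpha,m)-\varepsilon$.*

*(b) Any randomized algorithm that accesses $F$ only through an $\alpha$-oracle, and achieves the ratio $\rho(\alpha,m)-\varepsilon$ with probability at least $1/2$, needs $2^{\Omega(n^{1/3})}$ calls in the worst case.*

**Proof.** Call a set *large* if it contains at least a fraction $1-\delta$ of some block. For a Boolean formula $\Psi$ on $k$ variables, let $F_\Psi$ consist of the large sets and the supersets of the sets $S_w$ for which $w$ satisfies $\Psi$. Given $c$, return the cheapest among the sets $R_l$ and the sets $S_w$ such that $w\in L(c)$ satisfies $\Psi$. By Lemma 5 this is a polynomial time $\alpha$-approximation over $F_\Psi$.

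Give each item of $B_l$ the cost $c_l/q^3$, with $c_l$ as in (2). For $l=1,\dots,m$, require at least $\xi_1q^3$ items of $B_l$. Every $S_w$ meets these demands and costs at most $V+2(m+1)\delta$. Every large set that meets them costs at least $W-\delta$. For small $\delta$, the ratio of the second bound to the first exceeds $\rho(\alpha,m)-\varepsilon$. An algorithm with this guarantee therefore decides whether $\Psi$ is satisfiable, which proves (a).

For (b), draw $w$ uniformly and let the family consist of the large sets and the supersets of $S_w$. The oracle returns the cheapest $R_l$ if $w\notin L(c)$, and an optimal set otherwise.

Fix the random bits of an algorithm that makes at most $Q$ calls, and run it with the cheapest $R_l$ as the answer to every call. Let $Y$ be its output, and let $c^Y$ be the indicator vector of the complement of $Y$. The lists of the queried vectors and of $c^Y$ together contain at most $(Q+1)k^{O(1)}$ words.

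For any other $w$, the true run is the same. If $Y$ is not large, then $c^Y(R_l)>0$ for all $l$, so $c^Y(S_w)>0$ and $Y$ is infeasible. If $Y$ is large, it is infeasible or too expensive. The success probability is thus at most $(Q+1)k^{O(1)}2^{-k}$, and $n=O(k^3)$. $\square$

### 5.2. Minimum cuts

For $\alpha=1$, the bound is attained by a classical problem if we assume the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [14].

Consider a graph $H$ whose edge weights sum to 1, and let $\mu(v)$ be half the weighted degree of vertex $v$. We use the following form of the main theorem of Raghavendra, Steurer and Tulsiani [15]. Assume SSEH, and fix an integer $q\ge2$ and $\delta\in(0,1/2)$. There is $a>0$ such that, for all sufficiently small $\eta>0$, it is NP-hard to distinguish these two cases:

- *Yes:* the vertices can be partitioned into $q$ parts of measure $1/q$, with edges of total weight at most $2\eta$ between different parts.
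- *No:* for every set $S$ with $\delta\le\mu(S)\le1-\delta$, the edges leaving $S$ have weight at least $a\sqrt\eta$.

The second case is stated in [15] in terms of Gaussian expansion, which has order $\sqrt\eta$ in this range of measures.

**Theorem 4.** *Let $F$ be the family of edge sets that contain an $s$–$t$ cut of an undirected graph. For fixed $m$ and $\varepsilon>0$, problem mD-minKP($F$) has a $(\rho(1,m)+\varepsilon)$-approximation. Under SSEH, it is NP-hard to approximate within $\rho(1,m)-\varepsilon$.*

**Proof.** The first statement follows from Theorem 2. For the second, choose $q$ so that all $q\xi_l$ are integers.

For each vertex $v$ of $H$, create a path $s=v^0,v^1,\dots,v^m,v^{m+1}=t$. The edge $v^lv^{l+1}$ belongs to block $B_l$ and costs $c_l\mu(v)$. For $l\ge1$, it has utility $\mu(v)$ in constraint $l$, whose demand is $\xi_1$. For each $l=1,\dots,m$, place a copy of $H$ on the vertices $v^l$, with costs equal to $\eta^{-3/4}$ times the weights. All other utilities are zero.

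In the Yes case, group the parts into sets $A_0,\dots,A_m$ of measures $\xi_0,\dots,\xi_m$. Select $v^lv^{l+1}$ for each $v\in A_l$, together with all copies of edges between different parts. This separates $s$ from $t$, meets the demands, and costs at most $V+2m\eta^{1/4}$.

In the No case, consider a feasible edge set of cost at most $W$. Let $S_l$ be the set of vertices $v$ such that $v^l$ remains reachable from $s$ after its removal. If $a\eta^{-1/4}>W$, each $S_l$ has measure less than $\delta$ or more than $1-\delta$. As $\mu(S_0)=1$ and $\mu(S_{m+1})=0$, some $l$ has $\mu(S_l\setminus S_{l+1})>1-2\delta$. The corresponding edges of $B_l$ are all selected. Together with the demands in the other blocks, this forces a cost of at least $W-2\delta$.

Choosing $\delta$ and then $\eta$ small enough completes the proof. $\square$

## 6. Problems on which knapsack constraints are free

Some families lose nothing. For instance, the two-dimensional classes in [16] have a PTAS by [13]. We now describe the binary families with this property.

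A class of binary families has a *multi-criteria $\alpha$-approximation* if, for every fixed $k$, the following can be done in polynomial time. We are given nonnegative vectors $w^1,\dots,w^k$ and bounds $W_1,\dots,W_k$ such that some member of $F$ satisfies all the inequalities $w^t\cdot x\le W_t$. We must find $X\in F$ with $w^t\cdot X\le\alpha W_t$ for all $t$. This is the gap problem of Papadimitriou and Yannakakis [12].

**Lemma 6.** *A multi-criteria $\alpha$-approximation yields an $(\alpha+\varepsilon)$-approximation for mD-minKP($F$), for all fixed $m$ and $\varepsilon>0$.*

**Proof.** Work in the residual instance of the correct guess in Section 4, with optimal solution $x^*$. The guessed items receive weight zero, and the forbidden ones are excluded by an extra criterion with bound zero. Also guess a power of two $Z\in[\mathrm{OPT},2\,\mathrm{OPT}]$.

For $\mu\in\mathbb R^m_+$ put $w^\mu_j=(f_j-\mu\cdot U_j)^+$. Linear programming duality gives

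$$
\varphi(X)=\max_{\mu\ge0}\Big\{\mu\cdot D-\sum_j(\mu\cdot U_j-f_j)^++w^\mu\cdot X\Big\}. \tag{12}
$$

We replace these infinitely many criteria by a constant number. Fix a small $\eta>0$, and let $\psi_i(t)=\sum_jx^*_j\min\{f_j,tu_{ij}\}$. This function is concave, nondecreasing, zero at 0 and at most $Z$. For integer data it is constant beyond $\max_jf_j$.

Take the grid consisting of 0 and a geometric progression of ratio $1+\eta$, running from $\eta/(1+\sum u_{ij})$ to just beyond $\max_jf_j$. It has polynomial size, and $\psi_i$ grows by at most $\eta Z$ between consecutive points. For each nonnegative multiple of $\eta Z$ that $\psi_i$ reaches, keep the first grid point at which it is reached. These points form a set $G_i$ of size at most $1+1/\eta$. Every $t\ge0$ has some $t'\le t$ in $G_i$ with $\psi_i(t)-\psi_i(t')\le2\eta Z$.

Since $w_j^\mu=(f_j-\sum_i\min\{f_j,\mu_iu_{ij}\})^+$, every $\mu$ has some $\mu'\le\mu$ in $G=G_1\times\dots\times G_m$ with

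$$
w^{\mu'}\cdot x^*\le w^\mu\cdot x^*+2m\eta Z.
$$

Guess the sets $G_i$, and guess the values $w^{\mu'}\cdot x^*$ for $\mu'\in G$, rounded up to multiples of $\eta Z$. There are polynomially many possibilities. For the correct one, the multi-criteria algorithm returns $X$ such that, for every $\mu$,

$$
w^\mu\cdot X\le w^{\mu'}\cdot X\le\alpha\,w^\mu\cdot x^*+\alpha(2m+1)\eta Z.
$$

We have $w^\mu\cdot x^*\le f\cdot x^*=\varphi(x^*)$, so (12) gives $\varphi(X)\le\alpha f\cdot x^*+\alpha(2m+1)\eta Z$. For small $\eta$, completing and rounding as in Theorem 2 proves the lemma. $\square$

**Theorem 5.** *For a class of binary upward closed families, mD-minKP($F$) has a PTAS for every fixed $m$ if and only if the class has a multi-criteria $\alpha$-approximation for every $\alpha>1$.*

**Proof.** One direction is Lemma 6. For the other, we may assume that all bounds $W_t$ equal 1. Indeed, a criterion with bound zero can be replaced by $2\alpha$ times the indicator of its support. Let $X^*\in F$ satisfy the bounds, and let $1/\eta$ be a large integer.

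Set $f_j=\eta/n+\sum_tw^t_j$, so that $f\cdot X^*\le k+1$. Partition the items into $m\le(1+1/\eta)^k$ classes $N_i$ according to the ratios $w^t_j/f_j$, rounded down to multiples $a_{it}\in[0,1]$ of $\eta$. Guess each $f(X^*\cap N_i)$, rounded down to a multiple $D_i$ of $\eta/m$, and impose the knapsack constraints $f(X\cap N_i)\ge D_i$.

For the correct guess, $X^*$ is feasible and costs at most $\sum_iD_i+\eta$. A $(1+\eta)$-approximate solution $X$ therefore exceeds the demands by at most $(k+2)\eta$ in total. Hence, for each $t$,

$$
w^t\cdot X\le\sum_ia_{it}D_i+(k+2)\eta+\eta\,f\cdot X\le1+(3k+4)\eta.
$$

This is at most $\alpha$ for small $\eta$, and the number of guesses is constant. $\square$

Multi-criteria schemes are known for paths and spanning trees [12]. Edge sets containing an $s$–$t$ path thus have a PTAS under any fixed number of knapsack constraints. Under SSEH, edge sets containing an $s$–$t$ cut suffer the largest possible loss.

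## 7. Conclusion

We determined the best guarantee that survives when a fixed number of knapsack constraints is added to a covering problem given by an $\alpha$-oracle. The additive loss of $m$ in [16] can be replaced by a loss arbitrarily close to $\alpha/(4\alpha-1)$ for one constraint and to $1-1/m$ for $m\ge3$. Disjoint cardinality constraints are enough to force these losses.

Two questions remain open. The first is whether Theorem 4 can be proved without SSEH. The second concerns natural families that may lie between the two extremes of Theorems 4 and 5. For vertex covers of bipartite graphs, for example, we do not know the best guarantee as a function of $m$.
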